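\documentclass[runningheads]{llncs}

\usepackage{amssymb,amsmath}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\proj}{proj}

\begin{document}
\mainmatter
\title{Mixed-integer convex representability of sets of natural numbers: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Mixed-integer convex representability: a short proof}
\institute{}
\maketitle

\begin{abstract}
We revisit the theorem of Lubin, Zadik and Vielma that a set of natural numbers has a rational mixed-integer convex formulation exactly when it is the union of a finite set and finitely many infinite arithmetic progressions. We give a short proof in two steps. A centroid argument shows that the represented number is an affine function of the $d$ integer variables on each residue class modulo $d+2$. Enlarging the range of those variables by a maximal subspace then shows that the values on each class form a finite or periodic set. The proof uses only elementary linear algebra and convexity.
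\end{abstract}

\section{Introduction}

Jeroslow and Lowe~\cite{JL} determined which sets can be modeled by mixed-integer linear programming (MILP) with rational data. Lubin, Zadik and Vielma~\cite{LZV} took up the same question for mixed-integer convex programming (MICP). Their main theorem~\cite[Theorem~2]{LZV} says that, under a rationality condition on the unbounded directions of the integer variables, convex constraints add almost nothing for subsets of the natural numbers: every representable set is a rational-MILP representable set together with finitely many further points.

The proof in~\cite{LZV} is an induction on the dimension of the range of the integer variables. Each step splits the integer points by parity, compares slopes along parallel rays, and changes coordinates through a Hermite normal form. It then builds new representations of smaller dimension, which must be shown to be convex, closed and rational. The same authors later simplified the argument under a cleaner rationality condition~\cite{Reg}. They also proved a more general decomposition theorem for closed sets whose convex subsets have uniformly bounded diameter~\cite[Theorem~5.1]{LVZ}, which we do not reprove. Our detailed comparison is with~\cite{LZV}; to our knowledge, the later proofs keep the induction. Recently Xu, Wei and Yu~\cite{XWY} characterized the compact representable sets with no rationality condition, using the flatness theorem and again an induction on the integer variables.

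Here we prove the full theorem of~\cite{LZV} without constructing any intermediate representation or changing coordinates. The idea is to linearize before looking at unbounded directions. After fixing definitions in Section~\ref{sec:prelim}, we show in Section~\ref{sec:centroid} that a single split into residue classes makes the represented number an affine function of the integer variables. What is left is a statement about one linear form on one convex set. We deduce the theorem from that statement in Section~\ref{sec:naturals}, and prove the statement in Section~\ref{sec:proof} by choosing a maximal subspace. No result of the papers above is used in the proofs.

\section{Preliminaries}\label{sec:prelim}

Let $\N=\{0,1,2,\ldots\}$. An \emph{infinite arithmetic progression} is a set $b+a\N$ with $a,b\in\N$ and $a\ge1$. A set $T\subseteq\R$ is \emph{periodic} if $T+s\subseteq T$ for some real $s\ne0$. A \emph{residue class modulo $m$} is a set $z_0+m\Z^d$ with $z_0\in\Z^d$. A subspace is \emph{rational} if it is spanned by rational vectors. A vector $r$ is a \emph{recession direction} of a convex set $D$, closed or not, if $w+\lambda r\in D$ for all $w\in D$ and $\lambda\ge0$. The next two definitions come from~\cite{LZV}.

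\begin{definition}
For a closed convex set $M\subseteq\R\times\R^p\times\R^d$ with variables $(x,y,z)$, put $C=\proj_z(M)$ and $A_z=\{x:(x,y,z)\in M\text{ for some }y\}$. We call $M$ an \textbf{MICP formulation} of the set
\[
S=\bigcup\nolimits_{z\in C\cap\Z^d}A_z .
\]
If $M$ can be taken to be a rational polyhedron, $S$ is \textbf{rational-MILP representable}.
\end{definition}

\begin{definition}\label{def:rational}
An unbounded convex set $D\subseteq\R^d$ is \textbf{rationally unbounded} if, whenever $P$ is a rational matrix and $PD$ is unbounded, there is a nonzero integer vector $r$ with $w+\lambda r\in PD$ for all integer points $w\in PD$ and all $\lambda\ge0$.

A set is \textbf{rational-MICP representable} if it has an MICP formulation in which either $C\cap\Z^d$ is finite, or $\conv\big((C\cap\Z^d)\setminus I\big)$ is rationally unbounded for some finite $I\subseteq C\cap\Z^d$.
\end{definition}

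In~\cite{LZV}, Definition~\ref{def:rational} is phrased for a convex family $(A_z)_{z\in C}$ of nonempty sets. This makes no difference below. Every formulation gives such a family. In the other direction, apart from rationality, we use only that the sets $A_z$ are nonempty and that
\begin{equation}\label{eq:K}
K=\{(x,z):z\in C,\ x\in A_z\}
\end{equation}
is convex, which is what convexity of the family means.

\section{An affine structure for MICP formulations}\label{sec:centroid}

The midpoint lemma of~\cite{LZV} rests on the fact that two integer points that agree modulo $2$ have an integer midpoint. Its authors also use interior integer points to show that the represented number is affine along rays and strips. We apply the same two ideas to $d+2$ points at once, which is enough to span the affine hull of any subset of $\R^{d+1}$. No rationality is needed.

\begin{lemma}\textbf{(The centroid lemma)}\label{lem:centroid}
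Let $K\subseteq\R\times\R^d$ be convex, and suppose that for each $z\in\Z^d$ there is at most one $x$ with $(x,z)\in K$. Let $\Gamma$ be a residue class modulo $m=d+2$. Then there are $\alpha\in\R^d$ and $\beta\in\R$ such that $x=\alpha\cdot z+\beta$ for all $(x,z)\in K$ with $z\in\Gamma$.
\end{lemma}

\begin{proof}
Let $G=K\cap(\R\times\Gamma)$, which we may assume is nonempty. Choose $g_1,\ldots,g_m\in G$, with repetitions allowed, whose affine hull is $\aff(G)$. Their centroid $(\bar x,\bar z)$ has $\bar z\in\Z^d$, because it averages $m$ points whose $z$-parts agree modulo $m$.

Suppose the vector $(1,0)\in\R\times\R^d$ were parallel to $\aff(G)$, so that $(1,0)=\sum_i\mu_ig_i$ with $\sum_i\mu_i=0$. Then for all small $\varepsilon\ge0$,
\[
(\bar x+\varepsilon,\bar z)=\sum\nolimits_{i=1}^m\Big(\frac1m+\varepsilon\mu_i\Big)g_i\in K,
\]
contrary to the hypothesis. Hence some linear equation valid on $\aff(G)$ has a nonzero coefficient on $x$. Solving it for $x$ proves the lemma.\qed
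\end{proof}

\section{Rational-MICP representability of subsets of natural numbers}\label{sec:naturals}

We need two more lemmas. The first is routine and known (compare~\cite[Lemmas~3 and~4]{LZV}), and a direct proof is in the appendix. The second is where rationality is used, and is proved in Section~\ref{sec:proof}.

\begin{lemma}\label{lem:periodic}
For an infinite set $T\subseteq\N$ the following are equivalent: (i)~$T$ is periodic; (ii)~$T$ is a finite union of infinite arithmetic progressions; (iii)~$T$ is rational-MILP representable.
\end{lemma}

\begin{lemma}\label{lem:subspace}
Let $D\subseteq\R^d$ be a convex set such that, for every $P\in\Z^{d\times d}$, the set $PD$ is bounded or has a nonzero integer recession direction. Let $\Gamma$ be a residue class modulo some $m\ge1$, and let $\alpha\in\R^d$. Then $T=\{\alpha\cdot z:z\in D\cap\Gamma\}$ is finite or periodic.
\end{lemma}

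\begin{theorem}[Lubin, Zadik and Vielma~\cite{LZV}]\label{thm:main}
For $S\subseteq\N$ the following are equivalent.
\begin{itemize}
\item[(a)] $S$ is rational-MICP representable.
\item[(b)] $S$ is the union of a finite set and finitely many infinite arithmetic progressions.
\item[(c)] $S$ is the union of a finite set and a rational-MILP representable set.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:periodic} shows that $(b)$ and $(c)$ are equivalent, since the empty set is rational-MILP representable.

Next we show that $(b)$ implies $(a)$. If $S$ is empty, take $M=\emptyset$. Otherwise write $S=\bigcup_{i=1}^k(b_i+a_i\N)$, with $a_i=0$ for single points. Borrowing the rotated second-order cone constraints of~\cite[Proposition~1]{LZV}, let $M$ be the closed convex set defined by
\begin{equation}\label{eq:form}
\begin{gathered}
x=\sum\nolimits_{i=1}^k(b_iu_i+a_iy_i),\qquad \sum\nolimits_{i=1}^k u_i=1,\qquad \sum\nolimits_{i=1}^k y_i=w,\\
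y_i^2\le tu_i\quad(i=1,\ldots,k),\qquad u\ge0,\quad y\ge0,\quad t\ge0,
\end{gathered}
\end{equation}
with integer variables $z=(u,w)$. The choice $y=wu$, $t=w^2$ shows that $C=\Delta\times[0,\infty)$, where $\Delta$ is the standard simplex in $\R^k$. At an integer point of $C$ we have $u=e_j$ for some $j$ and $w\in\N$, which forces $y=we_j$ and $x=b_j+a_jw$. So $M$ is a formulation of $S$. The set $C$ is the convex hull of its integer points, and each rational image of $C$ is a polytope, or a polytope plus a rational ray. Thus Definition~\ref{def:rational} holds with $I=\emptyset$.

It remains to show that $(a)$ implies $(b)$. For $z\in C\cap\Z^d$, the set $A_z$ is a nonempty convex subset of $\N$, so it is a single point $f(z)$. If $C\cap\Z^d$ is finite, so is $S$. Otherwise let $D=\conv\big((C\cap\Z^d)\setminus I\big)$ be as in Definition~\ref{def:rational}. For an integer matrix $P$, the set $PD$ is a convex hull of integer points, so the vector $r$ in that definition is a recession direction of all of $PD$. Hence $D$ satisfies the hypothesis of Lemma~\ref{lem:subspace}. Since $D\subseteq C$,
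\[
S=f(I)\cup\bigcup\nolimits_\Gamma f(D\cap\Gamma),
\]
where $\Gamma$ runs over the finitely many residue classes modulo $d+2$. By Lemma~\ref{lem:centroid}, applied to the set~\eqref{eq:K}, $f$ agrees with an affine function on each $D\cap\Gamma$. By Lemma~\ref{lem:subspace}, each $f(D\cap\Gamma)$ is therefore finite or periodic. Lemma~\ref{lem:periodic} now gives~$(b)$.\qed
\end{proof}

\begin{example}
The function $f$ need not be affine before the split into classes. For $S=2\N\cup3\N$, formulation~\eqref{eq:form} has $f(e_1,w)=2w$ and $f(e_2,w)=3w$.
\end{example}

\begin{remark}
The later definition of rationality~\cite{Reg,LVZ} asks that every unbounded rational affine image of $C$ itself have a nonzero integer recession direction. The proof covers this version too. Formulation~\eqref{eq:form} meets the requirement, and in the step from $(a)$ to $(b)$ one takes $D=C$ and $I=\emptyset$.
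\end{remark}

\section{Proof of Lemma~\ref{lem:subspace}}\label{sec:proof}

A recession direction $r\in m\Z^d$ of $D$ gives $T+\alpha\cdot r\subseteq T$, so the only obstacle is that $\alpha\cdot r$ may vanish. This dichotomy is the one used in~\cite{LZV}. For instance, if $D=\{z\in\R^2:z_1\ge0,\ z_2\ge z_1^2\}$ and $\alpha=e_1$, every recession direction is orthogonal to $\alpha$. However, replacing $D$ by $D+\R e_2$ leaves $T$ unchanged and creates the recession direction $e_1$. We make as large an enlargement of this kind as possible. Adding the span of a recession direction to a convex set is a familiar device from the study of lattice-free sets; see~\cite{BCCZ}.

\begin{proof}[of Lemma~\ref{lem:subspace}]
Among the rational subspaces $L\subseteq\alpha^\perp$ that satisfy
\begin{equation}\label{eq:L}
\{\alpha\cdot z:z\in(D+L)\cap\Gamma\}=T,
\end{equation}
choose one of largest dimension. There is at least one, namely $\{0\}$. Let $P\in\Z^{d\times d}$ have kernel $L$; a suitable multiple of the orthogonal projection onto $L^\perp$ will do.

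If $PD$ is bounded, the integer vector $Pz$ takes finitely many values for $z\in D\cap\Gamma$. Because $L\subseteq\alpha^\perp$, this vector determines $\alpha\cdot z$, so $T$ is finite.

Otherwise $PD$ has a nonzero integer recession direction. It lies in the range of $P$, so it equals $Pr$ for some rational $r\notin L$. After scaling by a positive integer we may assume $r\in m\Z^d$. Since $D+L=\{z:Pz\in PD\}$, the vector $r$ is a recession direction of $D+L$. Thus adding $r$ maps $(D+L)\cap\Gamma$ into itself, and~\eqref{eq:L} gives $T+\alpha\cdot r\subseteq T$.

Suppose that $\alpha\cdot r=0$. Then $L'=L+\R r$ is a larger rational subspace of $\alpha^\perp$. Any $z\in(D+L')\cap\Gamma$ can be written as $w+\lambda r$ with $w\in D+L$ and $\lambda\in\R$. For an integer $j\ge-\lambda$ we have $z+jr\in(D+L)\cap\Gamma$, so $\alpha\cdot z=\alpha\cdot(z+jr)\in T$. Hence $L'$ also satisfies~\eqref{eq:L}, contradicting the choice of $L$. Therefore $\alpha\cdot r\ne0$, and $T$ is periodic.\qed
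\end{proof}

\section*{Appendix}
\appendix
\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:periodic}}

Assume (i), say $T+s\subseteq T$ with $s\ne0$. Since $T$ is a nonempty subset of $\N$, the number $s$ is a positive integer. Let $b_1,\ldots,b_k$ be the least elements of $T$ in the classes modulo $s$ that meet $T$. Then $T=\bigcup_{i=1}^k(b_i+s\N)$, which is (ii). This set has the formulation
\[
x=\sum\nolimits_{i=1}^k b_iu_i+sw,\qquad \sum\nolimits_{i=1}^k u_i=1,\qquad u\ge0,\quad w\ge0,
\]
with $u$ and $w$ integer, which gives (iii).

If (ii) holds, then $T+s\subseteq T$ for $s$ the product of the steps, so (i) holds.

Finally, assume (iii), with a rational polyhedron $M$. We use a standard consequence of Farkas' lemma~\cite[Chapter~7]{Sch}: if a rational linear function is unbounded above on a rational polyhedron, then it is positive on some rational recession direction. As $T$ is infinite, $x$ is unbounded above on $M$. So after scaling, $M$ has an integer recession direction whose $x$-coordinate $s$ is positive. Adding this vector preserves both membership in $M$ and integrality of $z$. Hence $T+s\subseteq T$, which is (i).\qed

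\end{document}
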